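\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sph}{\mathsf{Sph}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\innr}[1]{\langle #1 \rangle}

\begin{document}

\title{The Limits of $L$-wise Distance in Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L$-wise distance of a code is the least average distance among $L$ of its codewords. Cheraghchi proposed its two-sided form, the $L$-wise bias, as a coding-theoretic counterpart of the restricted isometry property (RIP). We determine what this approach can achieve for binary codes. Let $L$ be large and let the number of codewords $N$ be at least a suitable fixed power of $L$. Then the least block length at which upper bounds on the $\ell$-wise biases, $\ell\le L$, can guarantee RIP of order $L$ is $\Theta(L\log L\log N)$. Below this length they do not even guarantee that $L$ columns are linearly independent. The bounds originally proposed, of the form $\alpha/\ell$, lose a factor $\Theta(\sqrt L)$ in the RIP constant rather than the claimed $O(\log L)$, and need length $\Omega(L^2\log N)$. The main ingredient is a new rate bound. If $\eps\to0$ and $L/\log(1/\eps)\to\infty$, then binary codes of $L$-wise distance $1/2-\eps$ cannot exceed the random coding rate by more than a factor $3/2+o(1)$.
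\end{abstract}

\section{Introduction}

Suppose that a vector of dimension $N$ with few non-zero entries is to be recovered from $n$ linear measurements. Stable recovery is possible when the measurement matrix nearly preserves the length of all $L$-sparse vectors, which is known as the \emph{restricted isometry property} (RIP) of order $L$. A random sign matrix has this property with $n=O(L\log(N/L))$ rows \cite{BDDW}. The columns of a sign matrix form a binary code, so one may ask which distance properties of the code are responsible.

Minimum distance gives a poor answer, as codes on the Gilbert--Varshamov bound lead to $O(L^2\log N)$ rows. Cheraghchi \cite{Che11} therefore considered the \emph{average} distance within sets of codewords. The $\ell$-wise bias of a code measures how far this average can be from $1/2$ on a set of size $\ell$. RIP of order $L$ with constant $\alpha$ makes this bias $O(\alpha/\ell)$ for all $\ell\le L$. Conversely, Lemmas~21 and~23 of \cite{Che11} together assert that biases $\alpha/\ell$ give RIP with constant $O(\alpha\log L)$. The first implication, combined with an average-distance Johnson bound, was later used to study the list decodability of random linear codes \cite{CGV}.

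In this work we find out how much of the converse is true. As stated it is false. The correct loss is $\Theta(\sqrt L)$, and the repaired criterion needs $\Omega(L^2\log N)$ rows, so it gains nothing over minimum distance. One can do much better by prescribing different bounds on the biases: a suitable choice guarantees RIP and is met by codes of length $O(L\log L\log N)$. Our main result is that this is optimal. \emph{Every} sequence of bounds that is met by a code shorter than this by a large constant factor is also met by a code, even a linear one, with $L$ linearly dependent columns. The lower bounds on the length assume that $L$ is large and that $N\ge L^{C_0}$ for an absolute constant $C_0$.

To prove them we need the trade-off between rate and $L$-wise distance, without any logarithmic slack. We show that the best rate of binary codes of $L$-wise distance $1/2-\eps$ is
\[
\Theta(\min\{L\eps^2,\eps\})\qquad\text{whenever } \eps\le1/4 \text{ and } L\ge\ln(1/\eps).
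\]
Moreover, if $\eps\to0$ and $L/\ln(1/\eps)\to\infty$, then random codes are optimal to within a factor $3/2+o(1)$. In contrast, for $L=2$ the Gilbert--Varshamov bound and the linear programming bound \cite{MRRW} differ by a factor of order $\log(1/\eps)$. To our knowledge that gap has survived the recent improvements discussed in \cite{Barg}.

The paper proceeds as follows. Section~\ref{sec:rip} gives two conditions on the biases that imply RIP. Section~\ref{sec:slices} constructs codes with small biases and dependent columns. Section~\ref{sec:rate} proves the rate bound and can be read independently. Section~\ref{sec:price} combines these results, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}

Logarithms are natural, and the rate of a code $\C\subseteq\F_2^n$ is $(\ln|\C|)/n$. The \emph{spherical embedding} of a word $c$ is the unit vector $\Sph(c)$ with entries $(-1)^{c_i}/\sqrt n$. The matrix whose columns are the embedded codewords is $\Sph(\C)$. A matrix $M$ satisfies RIP-2 of order $L$ with constant $\alpha$ if $\big|\|Mx\|-\|x\|\big|\le\alpha\|x\|$ for every $x$ with at most $L$ non-zero entries.

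Families of vectors are indexed and may contain repetitions. For a family $S$, let $P(S)$ be the sum of $\innr{x,y}$ over its unordered pairs of distinct members. Let $P_\ell(U)$ be the maximum of $P(S)$ over subfamilies $S\subseteq U$ of size $\ell$. If $S$ consists of $\ell$ embedded codewords, then their average relative Hamming distance is $1/2-P(S)/(\ell(\ell-1))$. The minimum of this quantity over $S$ is the \emph{$\ell$-wise distance} of the code, and the \emph{$\ell$-wise bias} is
\[
\bias_\ell(\C):=\max_{|S|=\ell}\frac{|P(S)|}{\ell(\ell-1)}.
\]
Throughout, $2\le\ell\le L$ and codes have at least $L$ words.

\section{From Small Bias to RIP}\label{sec:rip}

We begin with what the biases do imply. As in the flat RIP lemma of Bourgain et al.\ \cite{BDFKK}, the proof decomposes a sparse vector into level sets.

\begin{prop}\label{prop:rip}
Let $\C$ be a binary code.
\begin{enumerate}
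\item If $\bias_\ell(\C)\le\alpha/\ell$ for all $\ell\le L$, then $\Sph(\C)$ satisfies RIP-2 of order $L$ with constant $O(\alpha\sqrt L)$.
\item If $\bias_\ell(\C)\le\alpha/\sqrt\ell$ for all $\ell\le L$, then $\Sph(\C)$ satisfies RIP-2 of order $L$ with constant $O(\alpha\sqrt{L\ln L})$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $M:=\Sph(\C)$. Put $\theta=0$ in the first case and $\theta=1/2$ in the second, so that $|P(S)|\le\alpha|S|^{1+\theta}$ for every set of at most $L$ columns. Take disjoint non-empty sets of columns $A,B$ with $|A|\le|B|$ and $|A|+|B|\le L$. Split $B$ into at most $2|B|/|A|$ parts of size at most $|A|$. Each part $B'$ satisfies
\[
|\innr{M1_A,M1_{B'}}|=|P(A\cup B')-P(A)-P(B')|\le3\alpha(2|A|)^{1+\theta}.
\]
Hence, whichever of the two sets is larger,
\begin{equation}\label{eq:unequal}
|\innr{M1_A,M1_B}|\le O(\alpha)\,(|A|^\theta|B|+|A||B|^\theta).
\end{equation}

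A non-negative $L$-sparse vector $x$ is the integral of the indicators of the sets $A_s=\{i:x_i>s\}$ over $0\le s<\max_i x_i$. We have $\int|A_s|\,ds=\|x\|_1\le\sqrt L\|x\|$. Also $\int|A_s|^\theta ds\le\nu\|x\|$, where $\nu=1$ in the first case and $\nu=\sqrt{1+\ln L}$ in the second. Indeed, in the second case, if the entries are sorted in decreasing order, the integral is $\sum_{i\le L}x_i(\sqrt i-\sqrt{i-1})\le\sum_{i\le L}x_i/\sqrt i$.

Integrating \eqref{eq:unequal} gives $|\innr{Mx,My}|\le O(\alpha\nu\sqrt L)\|x\|\|y\|$ for non-negative $x,y$ with disjoint supports of total size at most $L$. Separating positive and negative parts extends this to real $x,y$. Finally, if $I$ is a uniformly random subset of the support of an $L$-sparse real vector $x$, then
\[
\|Mx\|^2-\|x\|^2=4\,\E\innr{Mx_I,M(x-x_I)},
\]
where $x_I$ is the restriction of $x$ to $I$. This is $O(\alpha\nu\sqrt L)\|x\|^2$ in absolute value. For complex $x$, treat the real and imaginary parts separately.
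\end{proof}

Our codes will be obtained by \emph{sampling} a random vector $\xi\in\{\pm1\}^N$. That is, we take $n$ independent copies of $\xi$ as the rows of a matrix and read the columns as codewords. A linear relation that $\xi$ always satisfies is then a linear dependence among the columns. The columns are distinct once their $2$-wise bias is below $1/2$, as it will be in all our applications. Put
\[
\bias_\ell(\xi):=\max_{|S|=\ell}\frac{1}{\ell(\ell-1)}\Big|\sum_{\{i,j\}\subseteq S}\E\,\xi_i\xi_j\Big|.
\]

\begin{lem}\label{lem:sample}
Suppose that $\Pr[|\sum_{i\in S}\xi_i|\ge(4+s)\sqrt{|S|}]\le2e^{-s^2/2}$ for all non-empty $S$ and all $s\ge0$. If $n\ge L\ln N$, then some sample has $\ell$-wise bias at most
$\bias_\ell(\xi)+O\big(\sqrt{(\ln N)/(\ell n)}\big)$ for every $\ell\le L$.
\end{lem}

\begin{proof}
Fix $S$ of size $\ell$. The variable $(\sum_{i\in S}\xi_i)^2/\ell$ has sub-exponential norm $O(1)$, and its sample mean is $1+2P(S)/\ell$. By Bernstein's inequality \cite[Section~2.8]{Ver} and $\ell\ln N\le n$, the sample mean is within $O(\sqrt{\ell(\ln N)/n})$ of its expectation, except with probability $N^{-2\ell}$. Take a union bound over $S$ and $\ell$, and divide by $2(\ell-1)$.
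\end{proof}

In particular, independent uniform signs give codes that meet the second condition of Proposition~\ref{prop:rip} with $\alpha=O(\sqrt{(\ln N)/n})$.

\section{From Slices to Dependent Columns}\label{sec:slices}

In this section $L$ is sufficiently large. Call $m$ \emph{admissible} if it is the square of a positive multiple of $4$. For such an $m$ and a sign $\sigma$, the \emph{$(m,\sigma)$-slice} is the set of $\xi\in\{\pm1\}^m$ with $\sum_i\xi_i=\sigma\sqrt m$. A uniform point of the slice satisfies
\begin{equation}\label{eq:slice}
\E\,\xi_i=\sigma/\sqrt m,\qquad \E\,\xi_i\xi_j=0\quad(i\ne j),\qquad \prod_i\xi_i=1.
\end{equation}
The second identity follows by symmetry from $(\sum_i\xi_i)^2=m$, and the third holds because $(m\pm\sqrt m)/2$ is even.

By Hoeffding's bound for sampling without replacement \cite{Hoe}, a centered sum of $\ell$ coordinates of a slice has moment generating function at most $e^{\ell s^2/2}$. The same then holds for coordinates drawn from several independent slices and independent signs. So a mixture of such distributions satisfies the hypothesis of Lemma~\ref{lem:sample}, provided that in each component any $\ell$ coordinates have total mean at most $4\sqrt\ell$ in absolute value.

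\begin{prop}\label{prop:star}
For every $N\ge L$ there is a binary code $\C$ of size $N$ and length $\lceil L^2\ln N\rceil$ such that $\bias_\ell(\C)=O(1/(\ell\sqrt L))$ for all $\ell\le L$, and $\Sph(\C)$ has $L$ linearly dependent columns.
\end{prop}

\begin{proof}
Take an admissible $m\in[L/2,L-1]$. Let $\xi_0$ be a uniform sign, let $(\xi_1,\dots,\xi_m)$ be uniform on the $(m,\xi_0)$-slice, and append independent uniform signs to reach $N$ coordinates. Then $\xi_1+\dots+\xi_m=\sqrt m\,\xi_0$. The only non-zero correlations are $\E\,\xi_0\xi_i=1/\sqrt m$ for $1\le i\le m$, so $\bias_\ell(\xi)\le1/(\ell\sqrt m)$. Given $\xi_0$, any $\ell$ coordinates have total mean at most $1+\sqrt\ell$ in absolute value. Thus Lemma~\ref{lem:sample} applies, with error $O(1/(L\sqrt\ell))=O(1/(\ell\sqrt L))$.
\end{proof}

So the first part of Proposition~\ref{prop:rip} is tight, and the bound $O(\alpha\log L)$ from \cite{Che11} cannot hold. The faulty step is Lemma~21 there. It quotes the flat RIP lemma of \cite{BDFKK} with the hypothesis restricted to pairs of sets of equal size. The original lemma allows unequal sizes and is unaffected.

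The second part of Proposition~\ref{prop:rip} is also tight. For this we correlate one large block with $\Theta(\ln L)$ smaller blocks of geometrically growing sizes. Spreading a vector over many scales is the device by which Bollob\'as and Nikiforov \cite{BN} and Bilu and Linial \cite{BL} separate discrepancy from eigenvalues. Define
\[
\eps^*_\ell:=\big((\ell+\ln L)\,L\ln L\big)^{-1/2}.
\]

\begin{lem}\label{lem:scales}
For every $N\ge L$ there is a binary code $\C$ of size $N$ and length $\lceil L\ln^2L\ln N\rceil$ such that $\bias_\ell(\C)=O(\eps^*_\ell)$ for all $\ell\le L$, and $\Sph(\C)$ has $L$ linearly dependent columns.
\end{lem}

\begin{proof}
Let $J=\Theta(\ln L)$ be the largest admissible number with $9^J\le L^{1/8}$, and take an admissible $Q\in[L^{3/4},2L^{3/4}]$. Take disjoint blocks $B_0,\dots,B_J$, where $|B_0|\in[L/4,L/2]$ is admissible and $|B_s|=9^sQ$ for $s\ge1$. Their total size $k$ is at most $L$.

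Choose a uniform sign $\sigma_0$, and then $(\sigma_1,\dots,\sigma_J)$ uniformly from the $(J,\sigma_0)$-slice. Given these signs, choose the restrictions of $\xi$ to the blocks independently and uniformly from the $(|B_s|,\sigma_s)$-slices. Put $w_i:=|B_s|^{-1/2}$ for $i\in B_s$. We always have
\begin{equation}\label{eq:relation}
\sum_{i\notin B_0}w_i\xi_i=\sum_{s=1}^J\sigma_s=\sqrt J\,\sigma_0=\sqrt J\sum_{i\in B_0}w_i\xi_i .
\end{equation}
By \eqref{eq:slice}, for $i\ne j$,
\begin{equation}\label{eq:corr}
\E\,\xi_i\xi_j=\begin{cases}w_iw_j/\sqrt J&\text{if exactly one of $i,j$ lies in $B_0$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
In particular, every correlation is at most $2/\sqrt{QLJ}$.

For a set $S$ of $\ell$ coordinates, summing two geometric series gives
\[
\sum_{i\in S\setminus B_0}w_i\le\sum_{s\ge1}\frac{\min\{\ell,|B_s|\}}{\sqrt{|B_s|}}\le3\sqrt\ell .
\]
Also $\sum_{i\in S\cap B_0}w_i\le\min\{\sqrt\ell,2\ell/\sqrt L\}$. Therefore
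\begin{equation}\label{eq:setsum}
\sum_{\{i,j\}\subseteq S}|\E\,\xi_i\xi_j|\le\frac{6|S|^{3/2}}{\sqrt{LJ}} .
\end{equation}
Append independent uniform signs to reach $N$ coordinates. The two bounds on correlations give $\bias_\ell(\xi)=O((\max\{\ell,Q\}LJ)^{-1/2})=O(\eps^*_\ell)$. Given the $\sigma_s$, any $\ell$ coordinates have total mean at most $4\sqrt\ell$ in absolute value. So Lemma~\ref{lem:sample} applies, and its error is $O((\ell L\ln^2L)^{-1/2})=O(\eps^*_\ell)$.
\end{proof}

One might hope that linear codes behave better. Their Gram matrices are weighted Cayley graphs, and for abelian Cayley graphs global discrepancy does control eigenvalues \cite{KRS}. The example survives, however.

\begin{lem}\label{lem:linear}
For every $d\ge L$ there is a binary linear code $\C$ of dimension $d$ and length $O(dL^2\ln L)$ such that $\bias_\ell(\C)=O(\eps^*_\ell)$ for all $\ell\le L$, and $\Sph(\C)$ has $L$ columns that are linearly dependent over $\R$.
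\end{lem}

\begin{proof}
Let $\xi_1,\dots,\xi_k$ be as in the previous proof. Let $\Gamma_0$ be $\F_2^k$ modulo the span of the indicators of the blocks, and let $\Gamma:=\Gamma_0\times\F_2^{d'}$ have dimension $d$. Append $d'$ independent uniform signs to $\xi$. By the last identity in \eqref{eq:slice}, the sign $\chi_u:=\prod_i\xi_i^{u_i}$ is well defined for $u\in\Gamma$. Since $\chi_u\chi_v=\chi_{u+v}$, sampling $(\chi_u)_{u\in\Gamma}$ gives a linear code, and its columns satisfy \eqref{eq:relation}.

By Hoeffding's inequality and a union bound, some sample of $O(dL^2\ln L)$ rows estimates every $\E\chi_u$ to within $\eps^*_L$. It therefore suffices to show that, for any $A\subseteq\Gamma$ of size $\ell\le L$, the average of $|\E\chi_{u+v}|$ over pairs in $A$ is $O(\eps^*_\ell)$.

We first bound the higher correlations. Let $\kappa_j$ be the expected product of $j$ coordinates of the $(m,1)$-slice. Multiplying that product by the sum of all coordinates gives
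\[
\sqrt m\,\kappa_j=j\kappa_{j-1}+(m-j)\kappa_{j+1}.
\]
Thus $\kappa_1=m^{-1/2}$, $\kappa_2=0$, $|\kappa_3|=O(m^{-3/2})$, and
$|\kappa_{j+1}|\le\frac{j+\sqrt m}{m-j}\max\{|\kappa_j|,|\kappa_{j-1}|\}$.
For $j<m/2$ the fraction is at most $1+2/\sqrt m$, and it exceeds $1$ for at most $\sqrt m/2$ values of $j$. Hence $|\kappa_j|=O(m^{-3/2})$ for $3\le j\le m/2$.

If $u$ involves an appended sign, then $\E\chi_u=0$. Otherwise represent $u$ by a set containing at most half of each block. If this set has one element, then $\E\chi_u=0$ by symmetry. If it has at least three, then conditioning on the $\sigma_s$ gives $|\E\chi_u|=O(Q^{-3/2})=O(L^{-9/8})=O(\eps^*_L)$.

It remains to treat the \emph{close} pairs, for which $u+v=e_i+e_j$ with $i,j\le k$. Each has correlation at most $2/\sqrt{QLJ}$, which settles the case $\ell\le Q$. Assume that $\ell>Q$. We show that close pairs contribute $O(\ell^{3/2}/\sqrt{LJ})$ in total, which completes the proof.

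Call the elements $z+e_i$, $i\le k$, the \emph{neighbors} of $z\in\Gamma$, and let $\deg z$ be the number of them in $A$. Any eight of the $e_i$ are linearly independent in $\Gamma$. So a close pair has exactly two common neighbors, which we call its \emph{midpoints}, and other pairs have none. Call $z$ \emph{heavy} if $\deg z\ge2\sqrt\ell$. By inclusion--exclusion, any $r$ heavy elements have total degree at most $\ell+r(r-1)$. This rules out $r=\lfloor\sqrt\ell\rfloor+1$, so all heavy elements together have degree at most $2\ell$. By \eqref{eq:setsum}, the pairs with a heavy midpoint contribute at most
\[
\sum_{z\text{ heavy}}\frac{6(\deg z)^{3/2}}{\sqrt{LJ}}\le\frac{12\,\ell^{3/2}}{\sqrt{LJ}}.
\]

The other close pairs form a graph on $A$. We claim that for distinct vertices $u,u'$, at most $4\sqrt\ell$ vertices $v$ are joined to both. If $u+u'$ is a sum of four distinct $e_i$, there are at most six. If $u+u'=e_i+e_j$, then $u+e_i$ or $u+e_j$ is a midpoint of $\{u,v\}$ and is not heavy, which leaves at most $4\sqrt\ell$ choices for $v$. In all other cases there are none. Counting paths of length two, the average degree $\bar d$ of the graph satisfies $\bar d(\bar d-1)\le4\ell^{3/2}$. So there are $O(\ell^{7/4})$ edges, and they contribute $O(\ell^{7/4}/\sqrt{QLJ})=O(\ell^{3/2}/\sqrt{LJ})$.
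\end{proof}

\section{From Average Distance to Rate}\label{sec:rate}

We now show that a large code cannot have biases much smaller than those of a random code. Only a one-sided condition, at a single set size, is needed.

\begin{defn}
Let $0<\gamma\le1/2$. An \emph{$(L,\gamma)$-family} is a family $X$ of at least $L$ unit vectors in $\R^n$ with $P_L(X)\le\gamma\binom L2$.
\end{defn}

A binary code of $L$-wise distance at least $1/2-\eps$ embeds as an $(L,2\eps)$-family. By averaging, an $(L,\gamma)$-family of size $N$ is also an $(L',\gamma)$-family for $L\le L'\le N$. Write
\[
\varphi(\delta):=\delta-\ln(1+\delta),\qquad \Lambda:=(1+n\gamma^2)\ln(1/\gamma).
\]

\begin{thm}\label{thm:rate}
For every $\eta>0$ there is a constant $C_\eta$ such that every $(L,\gamma)$-family of $N$ vectors in $\R^n$ satisfies
\[
\ln\frac NL\le\Big(\frac32+\eta\Big)\frac{n\,\varphi(L\gamma)}{2L}+C_\eta\Lambda .
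\]
\end{thm}

These families are the spherical \emph{average-radius multiple packings} studied by Zhang and Vatedka \cite{ZV}. For them, the Elias-type bound going back to Blachman and Few \cite{BF} gives rate $O(\gamma)$. Blinovsky and Litsyn \cite{BlL} improved that bound at low rates by applying distance distribution bounds recursively; as reported in \cite{ZV}, the improvement was verified numerically and has no explicit form. Polyanskiy \cite{Pol} uses related ideas for list decoding of binary codes. A simple explicit bound comes from Ramsey's theorem. The graph joining codewords at distance below $1/2-\eps$ has no $L$-clique, and its independent sets obey the bound of \cite{MRRW}, so the rate is $O(L\eps^2\log(1/\eps))$. This extra logarithm would cancel exactly the one we want to exhibit in Section~\ref{sec:price}.

For large $L\gamma$ we use the Elias-type bound, whose standard proof we include.

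\begin{lem}\label{lem:elias}
Every $(L,\gamma)$-family of $N$ vectors in $\R^n$ has $\ln(N/L)\le n\gamma/2+O(\Lambda)$.
\end{lem}

\begin{proof}
Let $\tau:=\sqrt{\gamma+\gamma^2}$. Suppose that $m\ge L$ members lie in a cap $\{x:\innr{u,x}\ge\tau\}$, where $\|u\|=1$. The squared norm of their sum is at least $m^2\tau^2$ and at most $m+\gamma m^2$, so $m\le\gamma^{-2}$. Every such cap thus contains at most $L\gamma^{-2}$ members. The cap projects onto an $(n-1)$-dimensional ball of radius $\sqrt{1-\tau^2}$. The sphere has area $nv_n\le2nv_{n-1}$, where $v_n$ is the volume of the unit ball. So the cap has measure at least $(1-\tau^2)^{n/2}/(2n)$. Average over $u$, and use $-\ln(1-\tau^2)=\gamma+O(\gamma^2)$ and $\ln n\le n\gamma^2+2\ln(1/\gamma)\le2\Lambda$.
\end{proof}

For bounded $L\gamma$ we build a highly correlated $L$-set greedily. We keep a pool of candidates, choose a few of them, and shrink the pool to vectors that correlate with those chosen. The next lemma says that in any pool, inner products have a truncated exponential moment nearly as large as that of a Gaussian of variance $1/n$. It rests on the moment inequalities of Welch \cite{Wel} and Sidelnikov \cite{Sid}. Non-negativity of the odd moments makes the estimate one-sided, a device also used by Zhang and Shangguan \cite{ZS}.

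\begin{lem}\label{lem:moment}
Let $x,y$ be independent samples from a finitely supported distribution on vectors in $\R^n$ with norms in $[r,1]$. Let $t>0$, let $D\ge4t^2/n$ be an integer, and let $b\ge\gamma t+(2D+1)\ln(1/\gamma)$. Then
\[
\E\min\{e^{t\innr{x,y}},e^b\}\ge\exp\Big((1-e^{-D})\frac{r^4t^2}{2(n+2D)}\Big).
\]
\end{lem}

\begin{proof}
For every $k$ we have $\E\innr{x,y}^k=\|\E x^{\otimes k}\|^2\ge0$. Let $u$ be uniform on the unit sphere, and put
\[
m_k:=\E u_1^{2k}=\frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}.
\]
Then $\|\E u^{\otimes2k}\|^2=m_k$ and $\innr{\E x^{\otimes2k},\E u^{\otimes2k}}\ge r^{2k}m_k$. By Cauchy--Schwarz, $\E\innr{x,y}^{2k}\ge r^{4k}m_k$.

Let $T(s):=\sum_{k\le2D+1}s^k/k!$. Its degree is odd, so $T(s)\le e^s$ for all real $s$. For $|s|\le t$ we also have $T(s)\le T(t)\le\gamma^{-(2D+1)}e^{\gamma t}\le e^b$. With $\lambda:=r^4t^2/(2(n+2D))$, the expectation in the lemma is therefore at least
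\[
\E\,T(t\innr{x,y})\ge\sum_{k\le D}\frac{\lambda^k}{k!}\ge e^\lambda\Big(1-\frac{\lambda^{D+1}}{(D+1)!}\Big).
\]
Since $\lambda\le D/8$, we have $\lambda^D/D!\le(e/8)^D\le e^{-D}$. So the last fraction is at most $\min\{1,\lambda e^{-D}\}/2$. Now use $1-s\ge e^{-2s}$ for $0\le s\le1/2$.
\end{proof}

The following lemma describes one round of the greedy process.

\begin{lem}\label{lem:round}
Let $t,a,\rho>0$ and $b\ge2$, and put $F(x,y):=\min\{e^{t\innr{x,y}},e^b\}$. Let $U$ be a finite family with $|U|\ge e^{a+2b}$. Suppose that $\E F(x,y)\ge\exp(\rho+6e^{-b})$ for independent $x,y$ from any one distribution on $U$. Then there are distinct members $x_1,\dots,x_j$ of $U$, with $j\ge1$ and partial sums $z_i:=x_1+\dots+x_i$, and a non-empty subfamily $U'$ of the remaining members, such that
\begin{enumerate}
\item[(a)] $-b\le t\innr{z_{i-1},x_i}\le a$ for all $i\le j$;
\item[(b)] $t\innr{z_j,y}\ge a$ for all $y\in U'$;
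\item[(c)] $\ln(|U|/|U'|)+j\rho\le a+2b$.
\end{enumerate}
\end{lem}

\begin{proof}
After $x_1,\dots,x_i$ are chosen, give $y$ the weight $w_i(y):=\prod_{k\le i}F(x_k,y)\le e^{t\innr{z_i,y}}$. We maintain a family $U_i$ of unchosen members such that
\[
w_i(y)\ge e^{-b}\ \text{ and }\ t\innr{z_i,y}<a\quad(y\in U_i),\qquad W_i:=\sum_{y\in U_i}w_i(y)\ge|U|e^{i\rho}.
\]
This holds for $U_0:=U$ and $z_0:=0$. Apply the hypothesis to the distribution $w_i/W_i$ on $U_i$. It yields $x_{i+1}\in U_i$ with
\[
W':=\sum_{y\in U_i}w_{i+1}(y)\ge W_i\exp(\rho+6e^{-b}).
\]
Membership in $U_i$ gives (a) for $x_{i+1}$. All the new weights on $U_i$ are at most $e^{a+b}$.

Let $Y$ consist of the members $y$ of $U_i$, other than $x_{i+1}$, with $t\innr{z_{i+1},y}\ge a$. If the new weight of $Y$ is at least $e^{-b}W'$, stop with $j=i+1$ and $U'=Y$. Then (b) holds, and $|Y|\ge e^{-a-2b}W'$ gives (c).

Otherwise obtain $U_{i+1}$ by deleting $Y$, the member $x_{i+1}$, and all members of new weight below $e^{-b}$. Since $e^{a+2b}\le|U|\le W'$, each of the three deletions removes weight at most $e^{-b}W'$. As $1-3e^{-b}\ge\exp(-6e^{-b})$, the invariant is preserved. The families $U_i$ shrink and are never empty, so the process stops.
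\end{proof}

\begin{prop}\label{prop:core}
Consider a sequence of $(L,\gamma)$-families of $N$ vectors in $\R^n$, with all parameters allowed to vary. Suppose that $\delta:=L\gamma\le6$ and $\Lambda=o(H)$, where $H:=nL\gamma^2$. Then $\ln N\le(3/2+o(1))\,n\varphi(\delta)/(2L)$.
\end{prop}

\begin{proof}
The hypotheses give $L,H\to\infty$, $\gamma\to0$ and $H=O(\gamma n)$. Put $h_*:=3n\varphi(\delta)/(4L)=\Theta(H)$. Suppose that the claim fails. Passing to a subsequence and deleting vectors, we may assume that $h_0:=\ln N=(1+\eta+o(1))h_*$ for a fixed $\eta>0$. Fix $\kappa>0$ with $(1-\sqrt\kappa)\sqrt{1+\eta}>1$. Implied constants below may depend on $\eta$ and $\kappa$, and all estimates are uniform over the rounds.

\emph{The potential.} We aim to collect the following pair sum when $\ell$ vectors are to be chosen from a pool of size $e^h$:
\[
V(h,\ell):=\ell\Big(\frac p3+\frac{p^2}{10}\Big),\qquad p:=\sqrt{6h\ell/n}.
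\]
Its partial derivatives are $V_h=(\ell^2/n)(1/p+3/5)$ and $V_\ell=p/2+p^2/5$. Set
\[
t:=\frac n\ell\Big(p+\frac{2p^2}5\Big),\qquad\lambda:=\frac{t^2}{2n}.
\]
Using $1/(1+2p/5)\ge1-2p/5$, we get
\begin{equation}\label{eq:deriv}
\frac{\ell\lambda}t=V_\ell,\qquad\frac\ell t+\frac{\ell^2}n\ge V_h .
\end{equation}

Let $f(v):=v+0.45v^2$. For $0\le v\le7$,
\[
\frac d{dv}\varphi(f(v))=v\cdot\frac{1+1.35v+0.405v^2}{1+v+0.45v^2}\ge v,
\]
so $\varphi(f(v))\ge v^2/2$. For $v=\sqrt{2\varphi(\delta)}\le6$ this gives $f(v)\ge\delta$. For the same $v$ we have $V(h_*,L)=Lf(v)/2$. Hence
\begin{equation}\label{eq:start}
V(h_0,L)\ge\sqrt{h_0/h_*}\;V(h_*,L)\ge(\sqrt{1+\eta}-o(1))\,\delta L/2 .
\end{equation}

\emph{The process.} Let $\omega:=\min\{(H/\Lambda)^{1/3},\gamma^{-1/5}\}$, which tends to infinity, and set
\[
a:=H/\omega,\quad b:=6\omega\Lambda,\quad D:=\lceil\omega(1+n\gamma^2)\rceil,\quad r:=1-\omega^2\sqrt{2h_0/n}.
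\]
Then $b=o(a)$, $D=o(n)$, $e^{-b}=o(\gamma^2)$ and $r=1-o(1)$.

The state is a pool $U$ of size $e^h$ and an integer $\ell$. Initially $U$ is the given family $X$ and $\ell=L$. We perform rounds as long as $h\ge\kappa h_0$ and $\ell\ge\kappa L$, but at most $\lfloor\omega^2\rfloor$ of them. A round will move each surviving vector by at most $\sqrt{2h_0/n}$ without increasing its norm. So all norms stay in $[r,1]$.

\emph{One round.} At the start of a round, $p=\Theta(\delta)$, $t=\Theta(n\gamma)$ and $\lambda=\Theta(n\gamma^2)$. Far enough along the sequence, Lemma~\ref{lem:moment} therefore shows that Lemma~\ref{lem:round} applies with $\rho=(1-o(1))\lambda$. Take its output and put $c:=\ln(|U|/|U'|)$. By (c),
\begin{equation}\label{eq:budget}
a\ge(1-o(1))(c+j\lambda).
\end{equation}
In particular $c=o(h)$ and $j=o(\ell)$.

The members of $U'$ all correlate with $u:=z_j/\|z_j\|$, and we record the resulting gain by subtracting a multiple of $u$. Since $a/t=O(\delta/\omega)$, part (a) gives $\|z_j\|^2\le j(1+2a/t)=(1+o(1))j$. By \eqref{eq:budget}, $a^2\ge(1-o(1))4cj\lambda$. It follows that
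\[
\tau:=\min\Big\{\frac a{t\|z_j\|},\sqrt{\frac{2c}n}\Big\}\quad\text{satisfies}\quad\tau^2=(1-o(1))\frac{2c}n .
\]
By (b), $\innr{u,y}\ge\tau$ on $U'$. So for all $y,y'\in U'$, including $y=y'$,
\[
\innr{y,y'}\ge\innr{y-\tau u,y'-\tau u}+\tau^2 .
\]
The next pool is $U'':=(y-\tau u)_{y\in U'}$, and the next value of $\ell$ is $\ell-j$. The vectors have moved as promised.

Combining $x_1,\dots,x_j$ with the best $\ell-j$ members of $U'$ gives $P_\ell(U)\ge P_{\ell-j}(U'')+g$, where
\[
g:=-\frac{jb}t+\frac{(\ell-j)a}t+\binom{\ell-j}2\tau^2\ge(1-o(1))\Big(\frac{\ell a}t+\frac{\ell^2c}n\Big).
\]
In particular $g=\Omega(\delta L/\omega)$. Moreover, by \eqref{eq:budget} and \eqref{eq:deriv},
\begin{equation}\label{eq:gain}
g\ge(1-o(1))(cV_h+jV_\ell)\ge(1-o(1))\big(V(h,\ell)-V(h-c,\ell-j)\big).
\end{equation}
The last step holds because $V_h$ and $V_\ell$ are sums of positive monomials in $h,\ell$, while $c=o(h)$ and $j=o(\ell)$.

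\emph{Summing the gains.} Every pool, including the last, has size at least $e^{\kappa h_0/2}$. As $\ln(1/\gamma)=o(h_0)$, we have $1/|U|=o(\gamma)$, and in particular $|U|\ge L$. The sum of a pool has non-negative squared norm, so its average inner product is at least $-1/(|U|-1)$. Thus the final pool has $P_\ell(U)\ge-L^2/|U|=-o(\delta L)$. Since $P_L(X)\le\delta L/2$, the gains $g$ sum to at most $(1+o(1))\delta L/2$.

There are therefore only $O(\omega)$ rounds, and the process ends with $h<\kappa h_0$ or $\ell<\kappa L$. In either case the final potential is at most $\sqrt\kappa\,V(h_0,L)$. By \eqref{eq:gain} and \eqref{eq:start}, the gains sum to at least $((1-\sqrt\kappa)\sqrt{1+\eta}-o(1))\,\delta L/2$. This contradicts the choice of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $L\gamma\ge6$, then $\varphi(L\gamma)\ge2L\gamma/3$ and Lemma~\ref{lem:elias} suffices. Assume that $L\gamma<6$. By Proposition~\ref{prop:core} there is a $K=K(\eta)$ such that $\ln N\le(3/2+\eta)n\varphi(L\gamma)/(2L)$ whenever $L\gamma\le6$ and both $L$ and $nL\gamma^2$ are at least $K\ln(1/\gamma)$. Put
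\[
L':=\max\{L,\lceil K\ln(1/\gamma)\rceil\},\qquad n':=\max\Big\{n,\Big\lceil\frac{K\ln(1/\gamma)}{L'\gamma^2}\Big\rceil\Big\}.
\]
If $L'\gamma>6$, then $\gamma$ is bounded below in terms of $K$, and Lemma~\ref{lem:elias} gives $\ln(N/L)=O_\eta(\Lambda)$. If $L'\gamma\le6$ and $N<L'$, then $\ln N=O(\Lambda)$. Otherwise regard the family as an $(L',\gamma)$-family in $\R^{n'}$, so that $\ln N\le(3/2+\eta)n'\varphi(L'\gamma)/(2L')$. If $(n',L')=(n,L)$ we are done. If not, then $n'L'\gamma^2=O_\eta(\Lambda)$ by the definitions of $n'$ and $L'$, and we conclude using $\varphi(\delta)\le\delta^2/2$.
\end{proof}

Let $R_L(\eps)$ be the limit superior, as $n\to\infty$, of the best rate of a binary code of length $n$ and $L$-wise distance at least $1/2-\eps$. The lower bound below is the usual random coding argument.

\begin{coro}\label{coro:rate}
For $0<\eps\le1/4$ and $L\ge\ln(1/\eps)$, we have $R_L(\eps)=\Theta(\min\{L\eps^2,\eps\})$. If $\eps\to0$ and $L/\ln(1/\eps)\to\infty$, then
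\[
(1-o(1))\frac{\varphi(2L\eps)}{2L}\le R_L(\eps)\le\Big(\frac32+o(1)\Big)\frac{\varphi(2L\eps)}{2L}.
\]
\end{coro}

\begin{proof}
Since $\varphi(2L\eps)/(2L)=\Theta(\min\{L\eps^2,\eps\})$, the upper bounds follow from Theorem~\ref{thm:rate}. For the lower bounds, let $Z$ be a sum of $L$ independent uniform signs and let $G$ be a standard Gaussian. For $0<\theta<1$,
\[
\E e^{\theta Z^2/(2L)}=\E\cosh^L\big(G\sqrt{\theta/L}\big)\le(1-\theta)^{-1/2}.
\]
Put $\delta=2(L-1)\eps$. The average distance of $L$ random words is below $1/2-\eps$ exactly when the mean of $n$ independent copies of $Z^2/L$ exceeds $1+\delta$. Markov's inequality with $\theta=\delta/(1+\delta)$ bounds the probability of this by $e^{-n\varphi(\delta)/2}$. So some list of $\lfloor e^{n\varphi(\delta)/(2L)}\rfloor$ words has no such $L$-set. No word occurs $L$ times in it, so removing repetitions does not affect the asymptotic rate. Finally $\varphi(\delta)\ge(1-1/L)^2\varphi(2L\eps)$, because $\varphi(s)/s^2$ is decreasing.
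\end{proof}

This also limits the average-distance Johnson bound \cite[Lemma~29]{Che11}, which derives list decodability at radius $1/2-\eps$ from $L$-wise distance $1/2-\eps^2$. Codes meeting that hypothesis have rate $O(\eps^4(L+\ln(1/\eps)))$. They can reach the optimal list-decoding rate $\Theta(\eps^2)$ only if $L=\Omega(1/\eps^2)$.

\section{The Price of Certifying RIP}\label{sec:price}

Say that $\C'$ is \emph{no more biased} than $\C$ if $\bias_\ell(\C')\le\bias_\ell(\C)$ for all $\ell\le L$. The two codes may have different lengths. Anything that can be deduced about $\C$ from upper bounds on these biases alone must also hold for every such $\C'$.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following hold for all sufficiently large $L$ and all $N\ge L^{C_0}$.
\begin{enumerate}
\item For every $\alpha\in(0,1)$ there is a binary code $\C$ of size $N$ and length $O(\alpha^{-2}L\ln L\ln N)$ such that $\Sph(\C')$ satisfies RIP-2 of order $L$ with constant $\alpha$ whenever $\C'$ is no more biased than $\C$.
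\item Let $\C$ be any binary code of size $N$ and length $n\le c_0L\ln L\ln N$. Then there is a binary code $\C'$, no more biased than $\C$, such that $\Sph(\C')$ has $L$ linearly dependent columns. One can choose $\C'$ to have size $N$ and length $O(L\ln^2L\ln N)$. Alternatively, one can choose it to be linear, of any dimension $d\ge L$ and length $O(dL^2\ln L)$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, apply Lemma~\ref{lem:sample} to independent uniform signs. By the second part of Proposition~\ref{prop:rip}, every code no more biased than the sample has RIP constant $O(\sqrt{L\ln L\ln N/n})$. This is at most $\alpha$ for a suitable $n$ of the stated order.

For the second part, let $K\ge1$ be an absolute constant such that the codes of Lemmas~\ref{lem:scales} and~\ref{lem:linear} have biases at most $K\eps^*_\ell$. It suffices to show that $\bias_\ell(\C)>K\eps^*_\ell$ for every $\ell\le L$. Suppose that this fails for some $\ell$. Then $\C$ embeds as an $(\ell,\gamma)$-family with $\gamma=2K\eps^*_\ell$. For large $L$ we have $\gamma\le1/2$ and $\ln(1/\gamma)\le2\ln L$. Theorem~\ref{thm:rate} with $\eta=1$ gives
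\[
\ln N=O\big(n\gamma^2(\ell+\ln L)+\ln L\big)=O\Big(\frac n{L\ln L}+\ln L\Big)=O\Big(c_0+\frac1{C_0}\Big)\ln N .
\]
This is impossible if $c_0$ is small enough and $C_0$ is large enough.
\end{proof}

For the bounds proposed in \cite{Che11}, the price is much higher.

\begin{coro}\label{coro:quadratic}
There is an absolute constant $C_0$ such that the following holds for sufficiently large $L$. Suppose that, for every binary code $\C$, the conditions $\bias_\ell(\C)\le\alpha/\ell$ for $\ell\le L$ imply that any $L$ columns of $\Sph(\C)$ are linearly independent. Then every binary code of size $N\ge L^{C_0}$ that meets these conditions has length $\Omega(L^2\ln N)$.
\end{coro}

\begin{proof}
Proposition~\ref{prop:star} shows that $\alpha\le K/\sqrt L$ for an absolute constant $K\ge1$. So the code embeds as an $(L,2KL^{-3/2})$-family, and Theorem~\ref{thm:rate} gives $\ln N=O(n/L^2+\ln L)$. For large $C_0$ the last term can be absorbed into the left side.
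\end{proof}

\section{Conclusion}\label{sec:conclusion}

When $N$ is at least a large power of $L$, bounds on average distances account for RIP up to a factor $\Theta(\log L)$ in the number of rows, and no better. The natural target for explicit constructions by this route is therefore an $\ell$-wise bias of order $(\ell L\log L)^{-1/2}$, in place of $\alpha/\ell$. A construction with $O(L\log N)$ rows has to use further information about the code.

Two questions about the rate remain. First, we do not know whether the factor $3/2$ in Corollary~\ref{coro:rate} can be replaced by $1$. Second, one may ask whether the order $L\eps^2$ persists for $L=o(\log(1/\eps))$. Since $R_2(\eps)\le R_L(\eps)$, a positive answer would improve the order of the linear programming bound for ordinary binary codes.

\begin{thebibliography}{99}

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

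\bibitem{Che11} M.~Cheraghchi, ``Coding-theoretic methods for sparse recovery,'' arXiv:1110.0279, 2011.

\bibitem{CGV} M.~Cheraghchi, V.~Guruswami, and A.~Velingker, ``Restricted isometry of Fourier matrices and list decodability of random linear codes,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

\bibitem{MRRW} R.~McEliece, E.~Rodemich, H.~Rumsey, and L.~Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol.~23, 1977.

\bibitem{Barg} A.~Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol.~159, 2011.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

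\bibitem{BN} B.~Bollob\'as and V.~Nikiforov, ``Graphs and Hermitian matrices: discrepancy and singular values,'' arXiv:math/0404559, 2004.

\bibitem{BL} Y.~Bilu and N.~Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, 2006.

\bibitem{KRS} Y.~Kohayakawa, V.~R\"odl, and M.~Schacht, ``Discrepancy and eigenvalues of Cayley graphs,'' arXiv:1602.02291, 2016.

\bibitem{ZV} Y.~Zhang and S.~Vatedka, ``Multiple packing: lower and upper bounds,'' arXiv:2211.04406, 2022.

\bibitem{BF} N.~Blachman and L.~Few, ``Multiple packing of spherical caps,'' \emph{Mathematika}, vol.~10, 1963.

\bibitem{BlL} V.~Blinovsky and S.~Litsyn, ``New asymptotic bounds on the size of multiple packings of the Euclidean sphere,'' \emph{Discrete Comput. Geom.}, vol.~46, 2011.

\bibitem{Pol} Y.~Polyanskiy, ``Upper bound on list-decoding radius of binary codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, 2016.

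\bibitem{Wel} L.~Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inform. Theory}, vol.~20, 1974.

\bibitem{Sid} V.~M. Sidelnikov, ``New bounds for densest packing of spheres in $n$-dimensional Euclidean space,'' \emph{Math. USSR-Sb.}, vol.~24, 1974.

\bibitem{ZS} C.~Zhang and C.~Shangguan, ``Optimal list sizes for average-radius list decoding,'' arXiv:2612.44914.

\end{thebibliography}

\end{document}
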